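# Learning probability distributions in continuous time from rates of change: exact minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wearable sensors report a biomarker together with its rate of change. We determine how much this second measurement helps in learning the time-indexed distribution function of the biomarker. Suppose that $n$ subjects are each observed once, at a random time. For trajectories of bounded speed, the values alone give the uniform rate $(\log n/n)^{1/3}$. With rates of change, the minimax risk on any interior time interval is asymptotic to $\sqrt{d(d+1)BS/(4\pi)}\,\log n/\sqrt n$, where $d$ is the dimension, $B$ bounds the marginal densities and $S$ bounds the speed. An explicit sample average attains this constant, with no mixture model or smoothness assumption on the densities. No finite smoothness of the trajectories removes the logarithm, but observing accelerations does. In longitudinal studies, $\log^2 n$ readings per participant are as accurate, up to a constant, as complete trajectories.

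## 1 Introduction

The empirical distribution function estimates a fixed distribution uniformly at rate $n^{-1/2}$, and it is asymptotically minimax (Dvoretzky, Kiefer and Wolfowitz, 1956). The situation changes when the distribution evolves and the observations are scattered in time. One then borrows information from neighboring times, at the price of a bandwidth and a slower rate.

Álvarez-López and Matabuena (2026) study this problem for continuous glucose monitoring. They fit the joint law of glucose and its rate of change by a Gaussian mixture with fixed components and moving weights. Their finite-sample guarantee concerns the weights at the observation times, given the components. Two broader questions motivate their work: how to recover the whole curve of distributions without delicate tuning, and what the rate of change adds.

We connect these questions. The rate of change determines the flow of probability, so an observation made at one time is informative about the distribution at every other time. Used in this way, it removes almost the entire statistical cost of continuous time. We compute the remaining cost exactly.

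### Problem formulation

Fix integers $d,p\ge1$ and positive constants $B,S,L$ with $BL\ge1$. Let $\mathcal P_p$ be the set of laws of processes $X:[0,1]\to[-L,L]^d$ such that:

1. each coordinate path has a Lipschitz derivative of order $p-1$, and its derivatives of orders $1,\dots,p$ are bounded by $S$ almost everywhere;
2. each coordinate $X_t^a$ has a density bounded by $B$, for every $t$.

Thus $\mathcal P_1$ imposes only a speed limit on the paths. The target is
$$F_t(x)=\mathbb P(X_t\le x),\qquad t\in[0,1],\ x\in\mathbb R^d,$$
with the inequality understood coordinatewise.

We observe $n$ independent copies of
$$\big(T,\ X_T,\ \dot X_T,\dots,X_T^{(k)}\big),$$
where $0\le k\le p$ and $T$ is uniform on $[0,1]$ and independent of $X$. For an interval $I$, write $\|G\|_I=\sup_{t\in I,\,x}|G_t(x)|$. The minimax risk is
$$R_{k,p}(n;I)=\inf_{\widehat F}\ \sup_{P\in\mathcal P_p}\ \mathbb E\|\widehat F-F\|_I .$$

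### Digital health motivation and earlier work

The cases $k=0,1,2$ correspond to the glucose representations $G$, $(G,\dot G)$ and $(G,\dot G,\ddot G)$ of Matabuena et al. (2025). Data consisting of a level and a slope also arise as longitudinal snippets (Dawson and Müller, 2018) and as RNA velocity (La Manno et al., 2018).

The theory of evolving distributions has concentrated on snapshots of values. Lavenant et al. (2024) prove consistency of trajectory inference for gradient diffusions. Yao et al. (2025) estimate smoothed marginals in Hellinger distance at rate $n^{-1/4}$, up to logarithms. Kim (2026) studies minimax forecasting in Wasserstein distance. These models and losses differ from ours, and they do not use measured rates of change.

The closest work concerns regression with derivative data. Hall and Yatchew (2007) obtain root-$n$ rates when all mixed first derivatives are observed. Their one-dimensional identity is our starting point. It applies to $\mathbb E\varphi(X_t)$ for smooth $\varphi$, but not to an indicator, whose derivative is singular. Dai and Chien (2017) find the integrated squared error $\log n/n$ for smooth functions of two variables with both partial derivatives observed. Exact uniform constants for ordinary regression go back to Korostelev (1993). We know of no earlier minimax theory for $F_t$ with measured rates of change.

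### Contributions

1. We find the exact minimax risk in every dimension (Theorem A.1). For any closed interval $I\subset(0,1)$ of positive length,
$$R_{1,1}(n;I)\sim c_*\frac{\log n}{\sqrt n},\qquad c_*=\sqrt{\frac{d(d+1)BS}{4\pi}}.$$
The optimal estimator is explicit and yields simultaneous confidence bands.

2. We determine the value of each measured derivative, for every smoothness $p$ (Theorem A.7).

| Measurements | Minimax risk on $[0,1]$ |
|---|---|
| values | $(\log n/n)^{p/(2p+1)}$ |
| values and rates of change | $\log n/\sqrt n$ |
| also accelerations, or higher derivatives | $1/\sqrt n$ |

3. We treat repeated measurements, with arbitrary dependence along each trajectory, and regular time grids (Theorem A.8).

4. We show that a fixed finite Gaussian dictionary cannot be the exact joint law of a signal and its derivative unless the distribution of the signal is constant in time (Proposition A.9).

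## 2 Clinical motivation: time in range and glucose dynamics

The proportion of a trial arm whose glucose lies in the target range at time $t$ is $F_t(180)-F_t(70)$. A uniform bound for $F$ controls this proportion at all times and for all choices of thresholds.

With $n$ participants and $M$ randomly timed readings each, our error is of order at most $n^{-1/2}+\log n/\sqrt{nM}$. Hence $M\asymp\log^2n$ is enough for the parametric rate. By comparison, estimating a smooth mean curve from noisy values requires $M$ to grow as a power of $n$ (Cai and Yuan, 2011).

The link between a signal and its derivative also constrains models. On an uninterrupted regular record, both $\sum_j(G_{j+1}-G_{j-1})$ and $\sum_jG_j(G_{j+1}-G_{j-1})$ telescope. The empirical covariance between glucose and its centered difference therefore consists only of boundary terms. The negative covariance that Álvarez-López and Matabuena (2026) report from fitted mixtures may thus reflect the dictionary rather than physiology. Proposition A.9 gives a related obstruction for the whole model class.

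## 3 Methodology

### 3.1 Methodological background

Let $J=[t_-,t_+]$ contain $t$. For any absolutely continuous $u$, integration by parts gives
$$u(t)=\int_J\Big\{\frac{u(s)}{|J|}+w(s)\dot u(s)\Big\}\,ds,\qquad w(s)=\frac{s-t_-}{|J|}-\mathbf 1\{s>t\}.\tag{1}$$
We always have $|w|\le1$, and $|w|\le1/2$ when $t$ is the midpoint of $J$.

Suppose that $u(s)$ is a function of $(s,X_s)$. The integrand at $s=T$ can then be computed from $(T,X_T,\dot X_T)$, and it is unbiased for $\mathbb Eu(t)$. We choose $u$ to resemble an indicator at time $t$ and to become smoother away from $t$.

### 3.2 Proposed estimator

Set $\lambda=(\log n)^{1/4}$, $r=\lambda/\sqrt n$ and $c_\lambda=1/(2\arctan\lambda)$. Let
$$\Phi(\xi)=\tfrac12+c_\lambda\arctan\xi\qquad(|\xi|\le\lambda),$$
extended by $0$ to the left and by $1$ to the right. For a target $(t,x)$, define
$$h(s)=S\max(|s-t|,r),\qquad \xi_a(s)=\frac{x_a-X_s^a}{h(s)},\qquad u_a=\Phi(\xi_a),\qquad u=\min_a u_a .$$
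For almost every $s$,
$$\dot u_a=-\Phi'(\xi_a)\,\frac{\dot X^a+\xi_a\dot h}{h},$$
and $\dot u=\dot u_a$ for the first index $a$ attaining the minimum.

Fix $\delta\in(0,1/2]$ and take $J=[t-\delta,t+\delta]\cap[0,1]$. Writing $Z_j$ for the function $Z$ of subject $j$, the estimator is
$$\widehat F_t(x)=\frac1n\sum_{j=1}^nZ_j(T_j),\qquad Z(s)=\mathbf 1_J(s)\Big\{\frac{u(s)}{|J|}+w(s)\dot u(s)\Big\}.\tag{2}$$
We evaluate (2) on a regular grid of mesh $n^{-1/2}$ in $[0,1]\times[-L,L]^d$ and use the nearest grid point elsewhere. The only model constant in the formula (2) is $S$.

**Intuition.** Let $d=1$, and watch a trajectory from the point $(t,x)$ of the time–value plane. The direction in which it turns reveals whether it passes above or below that point. Up to scaling, $\dot u$ is its angular velocity. The estimator is therefore a sampled version of the generalized winding number used in geometry processing (Jacobson, Kavan and Sorkine-Hornung, 2013).

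**Why a logarithm?** For $d=1$, the data measure both $\partial_xF$, through the density, and $\partial_tF$, through the flow. Recovering a planar function from a noisy gradient produces an error resembling the Gaussian free field. Its variance and its maximum both grow logarithmically (Bolthausen, Deuschel and Giacomin, 2001). This picture guides the proofs but is not used in them.

## 4 Conclusion

One measured derivative brings the estimation of an evolving distribution within a logarithm of the static problem, and two close the gap. For trajectories of bounded speed, a sample average is optimal including the constant.

The gain concerns population distributions observed through snapshots or sparse readings. It adds nothing to a single trace that is already recorded continuously. We also assume instantaneous rates of change, so finite differences would add a bias that we have not analyzed. The exact constant for $p\ge2$, and near the ends of follow-up, remains open.

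## Appendix A. Statistical theory and proofs

Dividing $X$ by $S$ replaces $(B,S,L)$ by $(BS,1,L/S)$, so all proofs take $S=1$. Constants $c,C$ may depend on fixed parameters, but not on $n$ or on the law of $X$. Throughout, $n$ is sufficiently large.

The two assumptions give
$$|F_t(x)-F_{t'}(x')|\le dB\big(|t-t'|+\|x-x'\|_\infty\big).$$
Restricting an estimator to the grid therefore costs $O(n^{-1/2})$. The grid has $N\asymp n^{(d+1)/2}$ points.

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Chapter 2). Consider $N$ averages, each of $n$ independent centered variables bounded by $b$ and with average variance at most $v$. Their largest absolute value exceeds
$$\sqrt{2vy/n}+by/n\tag{3}$$
with probability at most $2Ne^{-y}$. Its expectation is at most (3) with $y=\log(2N)$.

### Exact minimax risk

**Theorem A.1 (Exact constant).** *Let $I\subset(0,1)$ be a closed interval of positive length. Then*
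$$\lim_{n\to\infty}\frac{\sqrt n}{\log n}\,R_{1,1}(n;I)=c_*=\sqrt{\frac{d(d+1)BS}{4\pi}}.$$
*The estimator (2) attains this limit whenever $I\subset(\delta,1-\delta)$. In that case, for every $\varepsilon>0$,*
$$\sup_{P\in\mathcal P_1}\mathbb P\Big(\|\widehat F-F\|_I>(1+\varepsilon)c_*\frac{\log n}{\sqrt n}\Big)\to0 .$$

**Remark A.2.** The upper bounds persist if $\dot X_T$ is replaced by a noisy reading $V$ with $\|V\|_\infty\le S$ and $\mathbb E[V\mid T,X]=\dot X_T$. Indeed, $Z$ is affine in the reading, and the variance calculation below uses only its conditional mean and the bound on its square.

A direct bound on $\dot u_a^2$ would lose a constant factor through a cross term. The next lemma avoids this loss by integrating by parts along each path.

**Lemma A.3 (Variance).** *For every coordinate $a$ and every target $(t,x)$,*
$$\mathbb E\int_J\dot u_a^2\,ds\le2\pi c_\lambda^2B\log(1/r)+C.$$

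*Proof.* Write $\xi=\xi_a$ and $V=\dot X^a$. The variable $\xi(s)$ has density at most $Bh(s)$.

On $|s-t|<r$ we have $\dot h=0$, so $\dot u_a^2\le c_\lambda^2r^{-2}(1+\xi^2)^{-2}$. This range contributes $O(1)$.

On $|s-t|>r$ we have $\dot h^2=1$ and $h\dot\xi=-(V+\xi\dot h)$. Hence
$$(V+\xi\dot h)^2=V^2-\xi^2-2h\dot h\,\xi\dot\xi .$$
Let $\Psi(\xi)=c_\lambda^2\big((1+\xi^2)^{-1}-(1+\lambda^2)^{-1}\big)_+$, so that $\Psi'=-2\xi\Phi'^2$. Since $V^2\le1$ and $\dot h/h=1/(s-t)$,
$$\dot u_a^2\le\frac{\Phi'(\xi)^2(1-\xi^2)}{(s-t)^2}+\frac1{s-t}\,\frac{d}{ds}\Psi(\xi).$$
Integrate the last term by parts on each side of $t$. The boundary terms have expectation $O(1)$, because $\mathbb E\Psi(\xi(s))\le\pi c_\lambda^2Bh(s)$. The remaining integrand is
$$\frac{\Phi'(\xi)^2(1-\xi^2)+\Psi(\xi)}{(s-t)^2}\le\frac{2c_\lambda^2}{(s-t)^2(1+\xi^2)^2}.$$
As $\int(1+\xi^2)^{-2}d\xi=\pi/2$, its expectation is at most $\pi c_\lambda^2B/|s-t|$. Integrating over both sides proves the claim. ∎

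*Proof of the upper bounds in Theorem A.1.* By (1), the mean of (2) is $\mathbb Eu(t)$. We have $u(t)=\mathbf 1\{X_t\le x\}$ unless $|X_t^a-x_a|\le\lambda r$ for some $a$. The bias is therefore at most $2dB\lambda r=O(\sqrt{\log n/n})$.

The formula for $\dot u_a$ gives $|Z(s)|\le C/h(s)\le C/r$. Also, $\dot u^2\le\sum_a\dot u_a^2$ and $c_\lambda\to1/\pi$. At the grid points used for $I$ we have $|w|\le1/2$, so Lemma A.3 yields
$$\mathbb EZ(T)^2\le(1+o(1))\,\frac{dB\log n}{4\pi}.$$
Apply (3) with $y=\log(2N)\sim\frac{d+1}2\log n$. Its first term is $(c_*+o(1))\log n/\sqrt n$, and its second is $O(\log n/(\lambda\sqrt n))$. This bounds the risk. Taking $y=(1+\varepsilon)\log(2N)$ gives the probability statement. ∎

On the full interval $[0,1]$, the same proof with $|w|\le1$ gives
$$\sup_{P\in\mathcal P_1}\mathbb E\|\widehat F-F\|_{[0,1]}\le(2c_*+o(1))\log n/\sqrt n.\tag{4}$$

For the lower bound we first construct a family of processes, using a variant of the telegraph process (Kac, 1974). Fix $\beta\in(0,B)$ and put $\ell=1/(dB)\le L$. Call $g=(g_1,\dots,g_d)$ *admissible* if each $g_a(s,y)$ is smooth, has compact support in $(0,1)\times(0,\ell)$, and satisfies $|\nabla g_a|\le\min(\beta,B-\beta)/4$.

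**Lemma A.4 (Realization).** *Every admissible $g$ defines a law in $\mathcal P_1$ with*
$$F_t^g(x)=1-d\beta\ell+\sum_a\{\beta x_a+g_a(t,x_a)\},\qquad x\in[0,\ell]^d.$$
*Let $Q_g$ be the law of $(T,X_T,\dot X_T)$. Then $dQ_g/dQ_0=1+Dg$, where*
$$Dg=(\partial_yg_a\mp\partial_sg_a)(s,y)/\beta$$
*on observations with $T=s$, $X_T^a=y>0$ and $\dot X_T^a=\pm1$, and $Dg=0$ on all others. Under $Q_0$, each such pair $(a,\pm)$ has density $\beta/2$ in $(s,y)$.*

*Proof.* Assign a subject to group $a\in\{1,\dots,d\}$ with probability $\beta\ell$, and otherwise to group $0$. In group $a\ge1$, only coordinate $a$ moves. Every nonmoving coordinate is drawn independently and uniformly from $[-L,0]$.

The moving coordinate starts uniformly in $[0,\ell]$ with a uniform velocity in $\{-1,1\}$, and reflects at the endpoints. Put
$$f^\pm=\tfrac12(\beta+\partial_yg_a\mp\partial_sg_a)\ge\beta/4,\qquad q=\tfrac12(\partial_y^2-\partial_s^2)g_a .$$
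The velocity switches from $\mp1$ to $\pm1$ at rate $\max(\pm q,0)/f^\mp$. These rates are bounded.

Direct differentiation gives $(\partial_s\pm\partial_y)f^\pm=\pm q$. Moreover, $f^\pm=\beta/2$ initially and at the endpoints. Thus $f^\pm$ solves the forward equation of this process. The solution is unique, by Duhamel's formula for the reflected motion and Gronwall's inequality. Hence $f^\pm$ are the subdensities of position in group $a$ with velocity $\pm1$.

The density of $X^a_s$ is $\beta+\partial_yg_a\le B$ on $(0,\ell)$, and at most $1/L\le B$ on $[-L,0]$. The stated formulas follow. ∎

Next we define logarithmic spikes. Fix $\varepsilon\in(0,1/4)$ and set
$$r_0=n^{-\varepsilon},\qquad r_1=n^{-1/2+\varepsilon},\qquad\Lambda=\log(r_0/r_1).$$
Choose a smooth $\chi:(0,\infty)\to[0,1]$, supported in $[r_1,r_0]$ and equal to one on $[2r_1,r_0/2]$, with $|\chi^{(i)}(\rho)|\le C_i\rho^{-i}$. For $\zeta,\omega\in\mathbb R^2$, let
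$$\psi_\zeta(\omega)=\int_{|\omega-\zeta|}^\infty\frac{\chi(\rho)}\rho\,d\rho .\tag{5}$$
Then $\psi_\zeta(\zeta)=\Lambda+O(1)$ and $|\nabla\psi_\zeta(\omega)|\le1/\max(|\omega-\zeta|,r_1)$.

**Lemma A.5 (Overlap).** *Let $\nu=\nu(\zeta,\zeta')$ be the largest integer in $[0,\Lambda]$ with $|\zeta-\zeta'|\le r_0e^{-\nu}$, or $0$ if there is none. Put $R=r_0e^{-\nu}$. Then*
$$\int_{|\omega-\zeta|\le R}|\nabla\psi_\zeta||\nabla\psi_{\zeta'}|=O(1),\qquad\int_{|\omega-\zeta|>R}\nabla\psi_\zeta\cdot\nabla\psi_{\zeta'}=2\pi\nu+O(1).$$

*Proof.* The integral of $|\omega-\zeta'|^{-1}$ over any disc of radius $\rho$ is at most $2\pi\rho$.

For the first claim, if $\nu=\lfloor\Lambda\rfloor$, then $R\le er_1$ and both gradients are at most $1/r_1$. Otherwise $|\zeta-\zeta'|>R/e$, and the integrand is at most $(2e/R)(|\omega-\zeta|^{-1}+|\omega-\zeta'|^{-1})$. Both cases give $O(1)$.

The second integral vanishes if $\nu=0$. If $\nu\ge1$, then $|\zeta-\zeta'|\le R$. By the disc bound, the annuli $R<|\omega-\zeta|\le4R$ and $r_0/4\le|\omega-\zeta|\le r_0$ contribute $O(1)$. Between them both cutoffs equal one, and the integrand is $|\omega-\zeta|^{-2}+O(R|\omega-\zeta|^{-3})$. Integration gives $2\pi\nu+O(1)$. If this middle region is empty, then $\nu=O(1)$ and the claim still holds. ∎

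Let $\mathcal Z$ consist of the points $z=(t,x)$ of $r_1\mathbb Z^{d+1}$ in $I\times[\ell/3,2\ell/3]^d$. Write $\zeta_a=(t,x_a)$ and define
$$g^z=(b\psi_{\zeta_1},\dots,b\psi_{\zeta_d}),\qquad b^2=\frac{\gamma\beta}{\pi n},\qquad\gamma=\frac{d+1}d .$$
Put $\eta=n^{-\varepsilon/4}$. The next lemma shows that a spike at an unknown location cannot be detected. Its proof adapts the truncation of thick points from Gaussian multiplicative chaos (Berestycki, 2017) to the present likelihood.

**Lemma A.6 (Hidden spikes).** *For either sign, uniformly over admissible $g$ with $\|\nabla g\|_\infty\le\eta$,*
$$\operatorname{TV}\Big(Q_g^n,\ \frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}Q^n_{g\pm g^z}\Big)\to0 .$$

*Proof.* Expectations are under $Q_g$ or $Q_g^n$. Denote the observations by $O_j$. The likelihood ratio for $z$ is
$$\mathcal L_z=\prod_j(1+e_z(O_j)),\qquad e_z=\pm\frac{Dg^z}{1+Dg}.$$
We have $\mathbb Ee_z=0$, $\|e_z\|_\infty\le Cb/r_1\le Cn^{-\varepsilon}$ and $n\mathbb Ee_z^2\le C\log n$.

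For $\nu\in\{0,\dots,\lfloor\Lambda\rfloor\}^d$, write $|\nu|=\sum_a\nu_a$. Obtain $e_z^\nu$ from $e_z$ by setting it to zero on observations of group $a$ with $|(s,y)-\zeta_a|\le r_0e^{-\nu_a}$. Radial symmetry gives $\mathbb Ee_z^\nu=0$.

Let $A$ be the event that, for some $a$, the observation is in group $a$ with $(s,y)\in A_a$. Summing over the two velocities in Lemma A.4 gives
$$n\mathbb E[e_ze_{z'}\mathbf 1_A]=\frac\gamma\pi\sum_a\int_{A_a}\nabla\psi_{\zeta_a}\cdot\nabla\psi_{\zeta_a'}+O(\eta\log n).$$
Radial integration now shows that, for every $\nu$,
$$n\mathbb E[e_z^\nu e_z]=n\mathbb E[(e_z^\nu)^2]=2\gamma|\nu|+O(1).\tag{6}$$
For the particular vector $\nu(z,z')=(\nu(\zeta_a,\zeta'_a))_a$, Lemma A.5 also gives
$$n\mathbb E[e_ze_{z'}]=2\gamma|\nu|+O(1),\qquad n\mathbb E[e_z^\nu e_{z'}]=2\gamma|\nu|+O(1).\tag{7}$$
In the Taylor expansions below, terms of order three and higher contribute $O(n^{-\varepsilon}\log n)$ after multiplication by $n$.

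Set $\Delta=(\log n)^{3/4}$ and consider the event
$$E_z=\Big\{\sum_je_z^\nu(O_j)\le2\gamma|\nu|+\Delta\ \text{ for all }\nu\Big\}.$$
Take $\kappa=(\log n)^{-1/2}$. Markov's inequality and (6) give
$$\mathbb E[\mathcal L_z\mathbf 1_{E_z^c}]\le\sum_\nu e^{-\kappa(2\gamma|\nu|+\Delta)}\big(\mathbb E[(1+e_z)e^{\kappa e_z^\nu}]\big)^n\le C(\Lambda+1)^de^{-\kappa\Delta+\kappa^2\gamma d\Lambda}\to0 .$$
Hence $\mathcal M=|\mathcal Z|^{-1}\sum_z\mathcal L_z\mathbf 1_{E_z}$ satisfies $\mathbb E\mathcal M\to1$.

We turn to its second moment. If $|t-t'|>2r_0$, the spikes have disjoint supports and $\mathbb E\mathcal L_z\mathcal L_{z'}=1$. For the other pairs, take $\nu=\nu(z,z')$. By (6) and (7),
$$n\log\mathbb E\big[(1+e_z)(1+e_{z'})e^{-e_z^\nu}\big]\le2\gamma|\nu|\big(1-1-1+\tfrac12\big)+O(1).$$
Since $\mathbf 1_{E_z}\le\exp\{2\gamma|\nu|+\Delta-\sum_je_z^\nu(O_j)\}$, it follows that
$$\mathbb E[\mathcal L_z\mathcal L_{z'}\mathbf 1_{E_z}]\le Ce^{\gamma|\nu|+\Delta}.$$

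A pair of this kind with a given $\nu$ satisfies $|t-t'|\le2r_0e^{-\max_a\nu_a}$. It also satisfies $|x_a-x_a'|\le r_0e^{-\nu_a}$ whenever $\nu_a\ge1$. These distances are at least the mesh $r_1$, so the proportion of such pairs is at most
$$Cr_0e^{-\max_a\nu_a-|\nu|}\le Cr_0e^{-\gamma|\nu|}.$$
Consequently,
$$\mathbb E\mathcal M^2\le1+Cr_0(\Lambda+1)^de^\Delta=1+o(1).$$
Thus $\mathcal M\to1$ in $L^2$. The discarded part of $|\mathcal Z|^{-1}\sum_z\mathcal L_z$ tends to zero in $L^1$, which proves the lemma. ∎

*Proof of the lower bound in Theorem A.1.* Testing zero against one spike would give only half of the constant. To obtain all of it, we hide spikes of both signs in a random background.

Let $\Pi$ be the law of $g_a=\sum_\zeta\theta_{a,\zeta}\psi_\zeta$, where $\zeta$ ranges over $r_1\mathbb Z^2\cap(I\times[\ell/3,2\ell/3])$. The coefficients are independent and uniform on $[-\sigma,\sigma]$, with $\sigma=n^{-1/2+\varepsilon/2}$. This prior has two properties.

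First, $\|\nabla g\|_\infty\le\eta/2$ with probability $1-o(1)$. Indeed, at each point,
$$\sigma^2\sum_\zeta|\nabla\psi_\zeta|^2\le C\sigma^2r_1^{-2}\log n=Cn^{-\varepsilon}\log n .$$
By Hoeffding's inequality, a partial derivative exceeds $\eta/4$ in absolute value with probability at most $2\exp(-cn^{\varepsilon/2}/\log n)$. Second derivatives are deterministically $O(n^2)$, so a union bound over a net of mesh $n^{-3}$ suffices. On this event, $g$ and all the $g\pm g^z$ are admissible.

Second, translation by $\pm g^z$ moves $d$ coefficients by $b$. It therefore changes $\Pi$ by at most $db/\sigma=o(1)$ in total variation.

Let $\mu=db\,\psi_\zeta(\zeta)$, which does not depend on $\zeta$. For an arbitrary estimator, set
$$\varrho(g)=\min\{\|\widehat F-F^g\|_I,\ 2\mu\}.$$
For inadmissible $g$, put $\varrho(g)=0$ and $Q_g=Q_0$. When $g\pm g^z$ are admissible, their distribution functions differ by $2\mu$ at $z$. Hence
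$$\varrho(g+g^z)+\varrho(g-g^z)\ge2\mu .$$
Average this inequality over $g\sim\Pi$, uniform $z$, and data from $Q_g^n$. For each sign, the second property and then Lemma A.6 give
$$\begin{aligned}\mathbb E_\Pi\frac1{|\mathcal Z|}\sum_z\mathbb E_{Q_g^n}\varrho(g\pm g^z)&=\mathbb E_\Pi\frac1{|\mathcal Z|}\sum_z\mathbb E_{Q^n_{g\mp g^z}}\varrho(g)+o(\mu)\\&=\mathbb E_\Pi\mathbb E_{Q_g^n}\varrho(g)+o(\mu).\end{aligned}$$
The maximal risk of $\widehat F$ is therefore at least $(1-o(1))\mu$, with the error uniform over estimators. Finally,
$$\mu\sim\sqrt{\frac{d(d+1)\beta}\pi}\,\Big(\frac12-2\varepsilon\Big)\frac{\log n}{\sqrt n}.$$
Let $\varepsilon\downarrow0$ and $\beta\uparrow B$. ∎

### Smooth trajectories and higher derivatives

**Theorem A.7 (Value of each derivative).** *For every $p\ge1$ and $I=[0,1]$,*
$$R_{0,p}\asymp\Big(\frac{\log n}n\Big)^{p/(2p+1)},\qquad R_{1,p}\asymp\frac{\log n}{\sqrt n},\qquad R_{k,p}\asymp\frac1{\sqrt n}\quad(2\le k\le p).$$

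*Proof of the upper bounds.* The case $k=1$ is (4).

*Values only.* Let $\Phi_1$ be a smooth distribution function whose density is supported in $[-1,1]$. Put
$$H_\rho(y)=\prod_a\Phi_1\big((x_a-y_a)/\rho\big).\tag{8}$$
This equals $\mathbf 1\{y\le x\}$ unless $|x_a-y_a|\le\rho$ for some $a$.

Use the scales $\rho_i=2^{-i}\ge\sqrt{\log n/n}$, $i\ge0$. Define $G_0=H_1$ and $G_i=H_{\rho_i}-H_{\rho_{i-1}}$ for $i\ge1$. Then $\sum_i\mathbb EG_i(X_t)=F_t(x)+O(\sqrt{\log n/n})$. The variable $G_i(X_s)$ and its time derivatives vanish outside an event of probability $C\rho_i$. By the chain rule, the $p$th derivative of $s\mapsto\mathbb EG_i(X_s)$ is bounded by $C\rho_i^{1-p}$.

Take a bounded kernel $K$ on $[0,1]$ with integral one and vanishing moments of orders $1,\dots,p-1$. Reflect it when $t>1/2$. With
$$\tau=(\log n/n)^{1/(2p+1)},\qquad\tau_i=\tau\rho_i^{(2p-1)/(2p+1)},$$
estimate $\mathbb EG_i(X_t)$ by the sample average of $\tau_i^{-1}K((T-t)/\tau_i)G_i(X_T)$. Taylor's theorem and (3) bound the expected maximal error on the grid by
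$$C\Big(\rho_i^{1-p}\tau_i^p+\sqrt{\frac{\rho_i\log n}{n\tau_i}}+\frac{\log n}{n\tau_i}\Big)\le C\tau^p\rho_i^{1/(2p+1)}.$$
The sum over $i$ is $O(\tau^p)$.

*Accelerations.* Put $Y_s=X_s+(t-s)\dot X_s$. Then
$$\|Y_s-X_t\|_\infty\le(s-t)^2/2,\qquad\dot Y_s=(t-s)\ddot X_s .$$
Choose a dyadic $r\asymp n^{-1/4}$ and let $\rho(s)=\max(|s-t|,r)$. With $\Phi_0$ the uniform distribution function on $[-1,1]$, take
$$u(s)=\Phi_0\Big(\min_a\frac{x_a-Y_s^a}{\rho(s)^2}\Big)$$
in (2), with $J=[0,1]$. The resulting $Z(T)$ is observable, and its bias is $O(r^2)$.

We have $|\dot u|\le C/\rho$. Moreover, $\dot u(s)=0$ unless $|x_a-X_t^a|\le\frac32\rho(s)^2$ for some $a$, an event of probability at most $C\rho(s)^2$. Split $Z(T)$ according to $2^{-i}\le\rho(T)<2^{1-i}$, for $0\le i\le\log_2(1/r)$. Piece $i$ is bounded by $C2^i$ and has second moment at most $C2^{-i}$.

Each piece is computed from $(t,x)$ and the observation by a number of arithmetic operations and comparisons depending only on $d$. As $(t,x)$ varies, it therefore forms a VC-subgraph class of dimension bounded in terms of $d$ (Goldberg and Jerrum, 1995). For such a class, bounded by $b$ and with second moments at most $\sigma^2\le b^2$, the expected uniform deviation of the sample mean is at most
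$$C\Big(\sigma\sqrt{\log(eb/\sigma)/n}+b\log(eb/\sigma)/n\Big)$$
(Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). The total stochastic error is thus at most
$$C\sum_i\Big(\sqrt{(i+1)2^{-i}/n}+(i+1)2^i/n\Big)=O(n^{-1/2}).\qquad∎$$

*Proof of the lower bounds.* For $k\ge2$, restrict to constant paths and apply the usual two-point bound for a fixed distribution function.

For $k\le1$ we use Fano's method (Tsybakov, 2009, Theorem 2.5). Suppose that $N+1$ hypotheses, $N\ge2$, are pairwise $2\varrho$-separated. If their Kullback–Leibler divergences from one of them are at most $(\log N)/10$, then the minimax risk is at least $c\varrho$.

Let $Y$ and $V$ be independent and uniform on $[-3L/4,3L/4]$ and $[-v_0,v_0]$, where $v_0=\min(1,L)/8$. Put $Y_s=Y+sV$. Given $V$, its density on $[-L/2,L/2]$ equals $2/(3L)\le2B/3$.

Fix a nonzero smooth function $0\le\chi_0\le1$ with compact support in $(-v_0,v_0)$. For smooth $g(s,y)$ vanishing when $|y|\ge L/4$, define
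$$X_s^1=Y_s+\chi_0(V)\,g(s,Y_s).$$
The other coordinates are constant in time, independent and uniform on $[-L,L]$. If $\|g\|_{C^p}$ is at most a small constant, this process belongs to $\mathcal P_p$.

The increasing map $y\mapsto y+\chi_0(V)g(t,y)$ sends to $0$ a point $y_V$ for which $g(t,y_V)$ lies between $g(t,0)/2$ and $2g(t,0)$. Hence, at $x=(0,L,\dots,L)$,
$$|F_t^g(x)-F_t^0(x)|=\frac2{3L}\,\big|\mathbb E[\chi_0(V)g(t,y_V)]\big|\ge c|g(t,0)|.$$
Also, $F_t^g=F_t^0$ whenever $g(t,\cdot)=0$.

For $k=0$, reveal $V$ as well. The change of variables has Jacobian $1+\chi_0\partial_yg$, so one observation has $\chi^2$-divergence at most $C\iint(\partial_yg)^2$ from the case $g=0$. Take a smooth bump $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$, and set
$$g_i(s,y)=c_1\tau^p\,\varphi((s-t_i)/\tau)\,\varphi(4y/L),$$
with the $t_i$ spaced by $3\tau$. There are order $1/\tau$ hypotheses, separated by order $c_1\tau^p$. Their $n$-sample divergences are at most $Cc_1^2n\tau^{2p+1}=Cc_1^2\log n$. A small $c_1$ proves the bound.

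For $k=1$ we may assume $p\ge2$, since the classes are nested. Position and velocity are obtained from $(Y_s,V)$ by the map
$$(y,v)\mapsto\big(y+\chi_0(v)g,\ v+\chi_0(v)(\partial_sg+v\,\partial_yg)\big).$$
When $\|g\|_{C^2}$ is small, this map is $C^1$-close to the identity. It equals the identity outside a compact subset of the rectangle $(-L/2,L/2)\times(-v_0,v_0)$, on which the density is constant. It is therefore a diffeomorphism of that rectangle, with Jacobian $1+O(|g|+|\nabla g|)$. One observation thus has $\chi^2$-divergence at most $C\iint(g^2+|\nabla g|^2)$.

Use (5) with $r_0=n^{-1/(8p)}$ and $r_1=r_0^2$. Set $g_i=c_1n^{-1/2}\psi_{(t_i,0)}$, with the $t_i$ spaced by $3r_0$. Then $\|g_i\|_{C^p}=O(n^{-1/4})$. There are order $n^{1/(8p)}$ hypotheses, separated by order $c_1\log n/\sqrt n$, with $n$-sample divergences at most $Cc_1^2\log n$. Again a small $c_1$ suffices. ∎

### Other sampling designs

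**Theorem A.8 (Repeated measurements and regular grids).** *Suppose that values and rates of change are recorded.*

*(i) Each of $n$ independent participants is observed at $M$ independent uniform times, independent of the trajectories. Then some estimator satisfies, uniformly over $\mathcal P_1$ and $M\ge1$,*
$$\mathbb E\|\widehat F-F\|_{[0,1]}\le C\Big(\frac1{\sqrt n}+\frac{\log n}{\sqrt{nM}}\Big).$$

*(ii) A separate independent sample of $n/m$ subjects is observed at each time $i/m$, $1\le i\le m$. Then some estimator satisfies, uniformly over $\mathcal P_2$ and $m$,*
$$\mathbb E\|\widehat F-F\|_{[0,1]}\le C\log n\,\Big(\frac1{\sqrt n}+\frac1m\Big).$$

The term $n^{-1/2}$ in (i) is unavoidable even with complete trajectories, as constant paths show.

*Proof.* (i) After discarding readings, assume $M\le\lceil\log^2n\rceil$. Apply (2) to all $nM$ readings, with $\lambda$, $r$ and the grid chosen for that sample size.

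Conditionally on the paths, the readings are independent and the estimator has mean $\bar u=n^{-1}\sum_ju^{(j)}(t)$. The average conditional variance is at most $n^{-1}\sum_jW_j$, where $W_j=\int Z_j(s)^2ds$. The bound $|Z|\le C/h$ gives $W_j\le C/r$, and Lemma A.3 gives $\mathbb EW_j\le C\log n$.

Since $nr\ge1$, (3) shows that the maximum of $n^{-1}\sum_jW_j$ over the grid has expectation at most $C\log n$. Applying (3) conditionally, followed by Jensen's inequality, yields
$$\mathbb E\max_{\rm grid}|\widehat F-\bar u|\le C\log n/\sqrt{nM}.$$

Let $\mathbb F$ be the empirical distribution function of the $n$ complete paths. Then $\bar u$ lies between $\mathbb F_t(x-\lambda r\mathbf 1)$ and $\mathbb F_t(x+\lambda r\mathbf 1)$. It remains to show that $\mathbb E\|\mathbb F-F\|_{[0,1]}\le Cn^{-1/2}$.

If $(t,x)$ is within $\rho$ of $(t',x')$ in every coordinate, then $\mathbf 1\{X_t\le x\}$ lies between the two indicators $\mathbf 1\{X_{t'}\le x'\pm2\rho\mathbf 1\}$. Thus $O(\rho^{-d-1})$ brackets of $L^2$-size $O(\sqrt\rho)$ cover the class. The expected uniform deviation is at most $Cn^{-1/2}$ times the bracketing entropy integral (van der Vaart, 1998, Corollary 19.35), and that integral is bounded.

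(ii) Set $r=\max(n^{-1/2},1/m)$ and $h(s)=\sqrt{(s-t)^2+r^2}$. Use (2) with $J=[0,1]$ and $u(s)=H_{h(s)}(X_s)$ from (8).

We have $|\dot u|\le C/h$ and $|\ddot u|\le C/h^2$, and both vanish outside an event of probability $Ch(s)$. Hence $U=\mathbb Eu$ satisfies $|\dot U|\le C$ and $|\ddot U|\le C/h$. The function $\mathbb EZ=U+w\dot U$ therefore has total variation at most $C\log n$. By (1), its integral is $U(t)=F_t(x)+O(r)$. Replacing the integral by the average over the times $i/m$ adds a bias of at most $C\log n/m$.

Finally, $|Z|\le C/r\le C\sqrt n$. Since $r\ge1/m$, the average variance is at most $Cm^{-1}\sum_i1/h(i/m)\le C\log n$. Inequality (3) completes the proof. ∎

### Fixed Gaussian dictionaries

**Proposition A.9 (Rigidity).** *Let $X$ be an $\mathbb R^d$-valued process with absolutely continuous paths. Suppose that, for almost every $t$,*
$$(X_t,\dot X_t)\sim\sum_{i=1}^K\alpha_i(t)\,\mathcal N(m_i,\Sigma_i),$$
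*where the weights are measurable and the nondegenerate Gaussian components on $\mathbb R^{2d}$ do not depend on $t$. Then the law of $X_t$ does not depend on $t$.*

*Proof.* Let $\gamma_j$ be the distinct position marginals of the components. The density of $X_t$ is $\sum_ja_j(t)\gamma_j$. Gaussian conditional means are affine, so this density times $\mathbb E[\dot X_t\mid X_t=y]$ equals $\sum_j\ell_j(t,y)\gamma_j(y)$. Here $\ell_j$ is affine in $y$, with bounded coefficients.

For smooth compactly supported $\varphi$,
$$\mathbb E\varphi(X_t)-\mathbb E\varphi(X_{t'})=\int_{t'}^t\mathbb E[\nabla\varphi(X_s)\cdot\dot X_s]\,ds .$$
Thus, for almost all $t,t'$,
$$\sum_j\Big[(a_j(t)-a_j(t'))\gamma_j+\operatorname{div}\Big(\gamma_j\int_{t'}^t\ell_j(s,\cdot)\,ds\Big)\Big]=0 .$$
Each bracket is a polynomial times $\gamma_j$. Distinct Gaussian densities are linearly independent over the polynomials: along a generic line, one term with a nonzero coefficient dominates all the others exponentially. Every bracket therefore vanishes.

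Integrating a bracket over $\mathbb R^d$ gives $a_j(t)=a_j(t')$. Continuity of the paths extends the conclusion to every $t$. ∎
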